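\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ov}{\mathcal{S}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\rest}[2]{{#1}_{\downarrow #2}}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\mc}{\textnormal{\textsc{mc}}}
\newcommand{\ra}{\textnormal{\textsc{ra}}}
\newcommand{\med}{\textnormal{\textsc{med}}}
\newcommand{\hd}{\textnormal{\textsc{hd}}}
\newcommand{\oas}{\textnormal{\textsc{oas}}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{obs}{Observation}

\title{The Price of Overlapping Agenda Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
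The median rule of judgment aggregation minimises the total Hamming distance to the agents. Lang, Slavkovik and Vesic showed that it is agenda separable, but that it violates their stronger property of \emph{overlapping agenda separability}. We determine how closely the minimum distance can be approximated by a rule that is defined on all agendas and has the stronger property, when a rule is judged by the worst judgment set it returns. With $m$ issues and an unrestricted number of agents, the best ratio is $(1+o(1))\ln m$. The upper bound, at most $\ln m+2$, comes from a new anonymous refinement of the maximum Condorcet rule. The lower bound, $\ln m-O(\ln\ln m)$, needs no further axiom. The two standard rules known to have the property both have ratio $\Omega(m)$. Ties are essential for the improvement: among resolute rules with the property, the best ratio is exactly that of the ranked agenda rule, which is $(3-2\sqrt2)m+O(1)$.
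\end{abstract}

\section{Introduction}

In judgment aggregation, a group of agents has to answer several logically connected questions in a consistent way. The majority answers may contradict each other, so a rule must sometimes overrule a majority. We would like such a rule to stay close to the agents' opinions. We would also like it to treat loosely connected parts of the agenda separately.

Lang, Slavkovik and Vesic \cite{LSV16} formalised the second requirement in two ways. \emph{Agenda separability} concerns agendas made of logically independent parts. \emph{Overlapping agenda separability} (\oas) also covers two parts that interact only through the issues they share. It says that if all collective judgment sets for the two parts agree on the shared issues, then the collective judgment sets for the whole agenda are their unions. The first property is compatible with staying as close as possible to the agents, since the median rule has it. The second is violated by the median rule. Of the rules examined in \cite{LSV16}, only the maximum Condorcet rule \mc{} and the ranked agenda rule \ra{} satisfy it; see also Slavkovik \cite{Slavkovik16}.

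This leaves open how serious the conflict is. The counterexample in \cite{LSV16} has eight issues and involves only an unwanted tie, so one might hope that a small change to the median rule restores \oas. At the other extreme, \mc{} and \ra{} might already be as good as the property allows. We show that neither is the case.

We compare the total distance from the agents to the worst judgment set returned by a rule with the least possible total distance. As in \cite{LSV16}, rules are defined on all agendas. For $m$ issues and an unrestricted number of agents, the worst-case ratio behaves as follows, where $H_m=1+\frac12+\dots+\frac1m$.
\begin{itemize}
\item The ratio of \ra{} is $(3-2\sqrt2)m+O(1)$, and that of \mc{} is no smaller. For every $m\ge3$, no resolute rule satisfying \oas{} does better than \ra.
\item A new irresolute rule, \emph{harmonic delegation}, satisfies \oas{} and has ratio at most $1+H_m$. It is anonymous, refines \mc, and never overrules a unanimous judgment.
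\item Every rule satisfying \oas{} has ratio at least $\ln m-4\ln\ln m-O(1)$. No symmetry between agents or between issues is assumed.
\end{itemize}
For a fixed number $n\ge2$ of agents and an unrestricted number of issues, we find that the best ratio under \oas{} is exactly $n-1$. To our knowledge, these are the first bounds on the approximation ratio that \oas{} permits.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:relax} defines the ratio and relates it to earlier work. Resolute rules are treated in Section~\ref{sec:resolute}, the new rule in Section~\ref{sec:hd}, and the general lower bound in Section~\ref{sec:lower}. We close with some open questions in Section~\ref{sec:discussion}.

\section{Preliminaries}\label{sec:prelim}

We use the framework of \cite{LSV16}, over a propositional language with infinitely many atoms. An \emph{issue} is a pair $\{\varphi,\neg\varphi\}$ with $\varphi$ contingent. An \emph{agenda} $\A$ is a union of finitely many issues, and a \emph{sub-agenda} is a union of some of them. Distinct issues are allowed to be logically equivalent. Consistency is understood relative to a consistent integrity constraint $\Gamma$, which sub-agendas inherit. Our upper bounds hold for every $\Gamma$, and our lower bounds use $\Gamma=\top$.

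We write $\JJ_\A$ for the set of consistent subsets of $\A$ that contain one formula from each issue, and we call its members \emph{judgment sets}. A \emph{profile} is a tuple $P=\langle J_1,\dots,J_n\rangle\in\JJ_\A^n$. Its restriction to a sub-agenda $\C$ is $\rest{P}{\C}=\langle J_1\cap\C,\dots,J_n\cap\C\rangle$. A \emph{rule} $R$ assigns to each agenda, constraint and profile a non-empty set $R(P)\subseteq\JJ_\A$ of \emph{outputs}. It is \emph{resolute} if there is always a single output.

Let $\maj(P)$ be the set of formulas accepted by more than $n/2$ agents. The set of majority judgments \emph{overruled} by $J\in\JJ_\A$ is
\[D(J)=\maj(P)\setminus J,\]
and we abbreviate $D(J_i)$ to $D_i$. For a judgment set over a sub-agenda $\C$, the notation refers to $\rest{P}{\C}$, so that $D(J\cap\C)=D(J)\cap\C$. A \emph{repair} is a set $D\subseteq\maj(P)$ such that $\maj(P)\setminus D$ is consistent. The \emph{cost} of $J$ is its average Hamming distance to the agents,
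\[c(J)=\frac1n\sum_{i=1}^n|J\setminus J_i|,\]
and $\opt(P)$ is the least cost of a member of $\JJ_\A$.

We need three known rules; see \cite{LPSTV17} for their history and their other names.
\begin{description}
\item[\med.] The median rule returns the judgment sets of cost $\opt(P)$.
\item[\mc.] The maximum Condorcet rule returns the judgment sets $J$ for which $D(J)$ is inclusion-minimal. Every repair contains $D(J)$ for some $J\in\mc(P)$.
\item[\ra.] The ranked agenda rule lists the formulas of $\A$ by non-increasing number of supporters, and accepts each formula that is consistent with those accepted before it. It returns the results of all such lists. The majority judgments come first in each list, so $\ra(P)\subseteq\mc(P)$.
\end{description}

\begin{definition}[\cite{LSV16}]
Sub-agendas $\A_1,\A_2$ with $\A_1\cup\A_2=\A$ form an \emph{independent overlapping decomposition} (IOD) of $\A$ if $J^1\cup J^2\in\JJ_\A$ whenever $J^1\in\JJ_{\A_1}$ and $J^2\in\JJ_{\A_2}$ agree on $\A_1\cap\A_2$.

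A rule $R$ satisfies \oas{} if the following holds for every IOD and every profile $P$, with $P_k=\rest{P}{\A_k}$. If each member of $R(P_1)$ agrees with each member of $R(P_2)$ on $\A_1\cap\A_2$, then
\[R(P)=\{J^1\cup J^2\mid J^1\in R(P_1),\ J^2\in R(P_2)\}.\]
\end{definition}

The \emph{dissent} on an issue is the fraction of agents on its smaller side, which is $1/2$ in case of a tie. We write $\varepsilon(\varphi)$ for the dissent on the issue of $\varphi$, and $E$ for the sum of the dissents over all issues. Counting issue by issue gives
\begin{equation}\label{eq:cost}
c(J)=E+\sum_{\varphi\in D(J)}\bigl(1-2\varepsilon(\varphi)\bigr)
\qquad\text{and}\qquad
\frac1n\sum_{i=1}^n|D_i|\le E\le\opt(P).
\end{equation}

\section{Relaxing Optimality}\label{sec:relax}

The median rule is a natural benchmark. It generalises the Kemeny rule, and Nehring and Pivato \cite{NP22} have given it an axiomatic foundation. When a benchmark violates a desirable property, one can ask how well it is approximated by the rules that have the property. Caragiannis et al.\ \cite{CKKP14} took this approach to Dodgson's voting rule, and we take it to \med{} and \oas.

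\begin{definition}[Approximation ratio]
For a rule $R$, let $\rho_R(n,m)$ be the supremum of $c(J)/\opt(P)$ over all agendas with at most $m$ issues, all constraints, all profiles $P$ of $n$ agents and all $J\in R(P)$. Here $0/0=1$, and $x/0=\infty$ for $x>0$. Let $\rho_R(m)=\sup_n\rho_R(n,m)$.
\end{definition}

We take the worst output because any output may end up being adopted. Under the opposite convention, the rule that returns all of $\JJ_\A$ would be optimal.

Without \oas, a small ratio is easy to obtain. Endriss and Grandi \cite{EG14} study rules that return the judgment set of a most representative agent, and an agent of least cost is within a factor $2$ of the optimum. The next example shows why \mc{} and \ra{} do much worse.

\begin{example}\label{ex:causes}
A machine has failed for exactly one of ten possible causes, and each of ten experts blames a different cause. For each of the first nine causes, the agenda has one statement that is true precisely under that cause. For the tenth cause it has ten such statements. Every statement is rejected by nine experts, so \mc{} and \ra{} return all of $J_1,\dots,J_{10}$. The first nine of these have cost $2.7$, while $c(J_{10})=9.9$.
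\end{example}

The obvious remedy is to count the overruled judgments. However, counts add up when sub-agendas are joined, so an option that is cheap in each part may be expensive in the whole. We will see that this defeats every resolute rule, while an irresolute rule can largely escape it.

\section{Resolute Rules}\label{sec:resolute}

Say that a rule satisfies \emph{pairwise gluing} if, for every IOD and every profile, $J^1\cup J^2\in R(P)$ whenever $J^1\in R(P_1)$ and $J^2\in R(P_2)$ agree on $\A_1\cap\A_2$. For resolute rules this is the same as \oas. For $m\ge3$, let
\[f(m)=\max\left\{\frac{k(d+1)}{2k+d-1}\;\middle|\; k,d\text{ integers},\ k\ge2,\ d\ge1,\ k+d\le m\right\}.\]
The fraction differs from $kd/(2k+d)$ by $O(1)$. Over positive reals with $k+d\le m$, the latter is greatest when $k+d=m$ and $d=\sqrt2\,k$. Hence $f(m)=(3-2\sqrt2)m+O(1)$.

\begin{proposition}\label{prop:resolute}
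Let $m\ge3$. Every rule $R$ satisfying pairwise gluing, and in particular every resolute rule satisfying \oas, has $\rho_R(m)\ge f(m)$.
\end{proposition}

\begin{proof}
Fix $k\ge2$ and $d\ge1$, and let $n=k+1$ and $N=nd$. Take consistent, mutually exclusive and jointly exhaustive formulas $\chi_1,\dots,\chi_n$. For each $j$, take distinct formulas $\chi_{j,1},\dots,\chi_{j,N}$ equivalent to $\chi_j$. On every agenda made of these formulas, agent $j$ submits the judgment set $J_j$ entailed by $\chi_j$.

For $t\in\{1,\dots,N\}^n$, let $\A_t$ consist of the issues of $\chi_{1,t_1},\dots,\chi_{n,t_n}$. Its only judgment sets are $J_1,\dots,J_n$. Colour $t$ with some $j$ such that $J_j$ is an output of $R$ on $\A_t$. A \emph{line in direction $j$} is a set of $N$ points that differ only in coordinate $j$. Assign each point to the line through it in the direction of its colour. There are $N^n$ points and $nN^{n-1}$ lines. So for some $j$, a line in direction $j$ contains $N/n=d$ points of colour $j$.

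The corresponding $d$ agendas share $k$ issues, and the judgments on these issues determine which $\chi_i$ is true. Thus, if we join the agendas one at a time, each step is an IOD. By pairwise gluing, $J_j$ is an output on their union, which has $k+d$ issues. There $n\,c(J_j)=k(d+1)$, whereas $n\,c(J_i)=(d+1)+2(k-1)$ for $i\ne j$.
\end{proof}

Fix a linear order on the language, and let $\ra^*$ be the resolute refinement of \ra{} that lists equally supported formulas in this order.

\begin{proposition}\label{prop:ra}
The rule $\ra^*$ satisfies \oas. For every $m\ge3$ we have $\rho_{\ra^*}(m)=\rho_{\ra}(m)=f(m)\le\rho_{\mc}(m)$.
\end{proposition}

\begin{proof}
The output of $\ra^*$ is the lexicographically greatest judgment set: the first formula of the list on which it differs from any other judgment set belongs to it. The list for a sub-agenda is the restriction of the list for $\A$. Suppose that the outputs $J^1,J^2$ on the parts of an IOD agree on the overlap, so that $J^1\cup J^2\in\JJ_\A$. If some $J'\in\JJ_\A$ were lexicographically greater, with the first difference in $\A_k$, then $J'\cap\A_k$ would be lexicographically greater than $J^k$. So $\ra^*$ satisfies \oas.

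Since $\ra^*(P)\subseteq\ra(P)\subseteq\mc(P)$, Proposition~\ref{prop:resolute} gives the lower bounds. It remains to show $\rho_{\ra}(m)\le f(m)$. Let $J\in\ra(P)$ and $d=|D(J)|$. If $d=0$ then $J$ is optimal, and $f(m)\ge f(3)=1$. So assume $d\ge1$.

In a list that produces $J$, let $\varphi$ be the first member of $D(J)$ and let $Q$ be the set of formulas before it. Put $k=|Q|$ and $\varepsilon=\varepsilon(\varphi)<1/2$. Then $Q\subseteq\maj(P)\cap J$, so $k+d\le m$. The dissent is at most $\varepsilon$ on $Q$ and at least $\varepsilon$ on $D(J)$.

The set $Q\cup\{\varphi\}$ is inconsistent, so every agent rejects one of its members, and their dissents sum to at least $1$. It follows that $\varepsilon\ge1/(k+1)$, that $k\ge2$, and that $E\ge1+(d-1)\varepsilon$. An optimal judgment set also overrules a member of $Q\cup\{\varphi\}$. By \eqref{eq:cost},
\[\frac{c(J)}{\opt(P)}\le\frac{E+d(1-2\varepsilon)}{E+1-2\varepsilon}\le1+\frac{(d-1)(1-2\varepsilon)}{2+(d-3)\varepsilon}.\]
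The last expression is non-increasing in $\varepsilon$ on $[0,1/2]$. At $\varepsilon=1/(k+1)$ it equals $k(d+1)/(2k+d-1)$, which is at most $f(m)$.
\end{proof}

\section{Harmonic Delegation}\label{sec:hd}

We now construct a rule that satisfies \oas{} and has a logarithmic ratio. Like the rules of Endriss and Grandi \cite{EG14}, it lets individual agents speak for the group. It entrusts disjoint sets of majority judgments to coalitions, and any one member of a coalition may say which of these judgments can be dropped. It prefers large coalitions whose members drop few judgments. We put $H_0=0$.

\begin{definition}[Mandates and plans]
A \emph{mandate} for $P$ is a pair $\mu=(B,L)$, where the \emph{domain} $B$ is a non-empty subset of $\maj(P)$ and $L$ is a non-empty set of agents. Let
\[r(\mu)=\max_{i\in L}|D_i\cap B|\qquad\text{and}\qquad h(\mu)=\frac{n}{|L|}\,H_{r(\mu)}.\]
The \emph{level} of $\mu$ is the pair $(h(\mu),|B|)$. Mandates are called higher or lower according to the lexicographic order of their levels.

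Let $\sigma=\{(B_1,L_1),\dots,(B_s,L_s)\}$, with $s\ge0$, be a set of mandates with pairwise disjoint domains. It \emph{generates} the sets
\[(D_{i_1}\cap B_1)\cup\dots\cup(D_{i_s}\cap B_s),\qquad i_1\in L_1,\ \dots,\ i_s\in L_s.\]
We call $\sigma$ a \emph{plan} for $P$ if all these sets are repairs. An \emph{outcome} of a plan is a judgment set $J\in\mc(P)$ such that $D(J)$ is contained in a set generated by the plan.
\end{definition}

Every set generated by a plan contains $D(J)$ for some outcome $J$. Plans always exist. If $\maj(P)$ is consistent, the empty set is a plan. If $\maj(P)$ is non-empty, then
\[\sigma_0=\{(\maj(P),\{1,\dots,n\})\}\]
is a plan, because each $D_i$ is a repair.

\begin{obs}\label{obs:level}
The level of $(B,L)$ is the same in every sub-agenda containing $B$. Replacing $B$ by a non-empty proper subset gives a strictly lower mandate.
\end{obs}

We compare plans by prioritised inclusion. This way of comparing sets is borrowed from the non-procedural definition of \ra{} \cite{LPSTV17}, and goes back to Brewka's preferred subtheories \cite{Brewka89}.

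\begin{definition}[Harmonic delegation]
A plan $\sigma$ \emph{beats} a plan $\tau$ if some mandate of $\tau\setminus\sigma$ is strictly higher than every mandate of $\sigma\setminus\tau$. The set $\hd(P)$ consists of all outcomes of all unbeaten plans for $P$.
\end{definition}

Equivalently, $\sigma$ beats $\tau$ if there is a level above which they have the same mandates, and at which those of $\sigma$ form a proper subset of those of $\tau$. This relation is irreflexive. It is also transitive, as one sees by taking the greater of the two witnessing levels. There are finitely many plans, so each plan is unbeaten or is beaten by an unbeaten plan. In particular $\hd(P)\ne\emptyset$. Note also that if we replace one mandate of a plan by zero or more strictly lower ones and still have a plan, then the new plan beats the old one.

\begin{obs}\label{obs:basic}
The rule \hd{} refines \mc. It is anonymous, and it commutes with every renaming of formulas that preserves issues and consistency. If $\maj(P)$ is consistent, its outputs are exactly the judgment sets containing $\maj(P)$. A formula accepted by all agents belongs to every output.
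\end{obs}

\begin{proof}
The first two sentences follow from the definitions. If $\maj(P)$ is consistent, then the empty plan beats all others. A unanimously accepted formula lies in no $D_i$, and hence in no generated set.
\end{proof}

The next result says that an output overrules at most $H_m$ times as many majority judgments as the average agent does.

\begin{proposition}\label{prop:upper}
On an agenda with at most $m$ issues, every $J\in\hd(P)$ satisfies
\[|D(J)|\le H_m\cdot\frac1n\sum_{i=1}^n|D_i|.\]
Moreover, $\rho_{\hd}(m)\le1+H_m$, and $\rho_{\hd}(n,m)\le n-1$ for $n\ge2$.
\end{proposition}

\begin{proof}
Let $J$ be an outcome of an unbeaten plan $\sigma$. Consider $\mu=(B,L)\in\sigma$, and write $r=r(\mu)$ and $h=h(\mu)$. We have $h\le H_m$, since otherwise $\sigma_0$ would beat $\sigma$. We claim that
\begin{equation}\label{eq:mandate}
r\le\frac{H_m}{n}\sum_{i=1}^n|D_i\cap B|.
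\end{equation}
We may assume $r\ge1$, so that $h>0$ and $|L|=nH_r/h$. For $0\le t<r$, let $L_t=\{i\in L\mid |D_i\cap B|\le t\}$. If $L_t\neq\emptyset$, then replacing $\mu$ by $(B,L_t)$ gives a plan, since no new set is generated. This plan does not beat $\sigma$, so $nH_t/|L_t|\ge h(B,L_t)\ge h$. Hence $|L_t|\le nH_t/h$, which also holds if $L_t=\emptyset$. Therefore
\[\sum_{i\in L}|D_i\cap B|=\sum_{t=0}^{r-1}\bigl(|L|-|L_t|\bigr)\ge\frac nh\sum_{t=0}^{r-1}(H_r-H_t)=\frac{nr}{h}.\]
The last equality holds because each term $1/s$ with $1\le s\le r$ occurs $s$ times. As $h\le H_m$, this proves \eqref{eq:mandate}.

Now $|D(J)|\le\sum_{\mu\in\sigma}r(\mu)$ and the domains are disjoint, so summing \eqref{eq:mandate} over $\sigma$ proves the first statement. By \eqref{eq:cost}, we get $c(J)\le E+|D(J)|\le(1+H_m)\,\opt(P)$.

Finally, by Observation~\ref{obs:basic}, a unanimous issue contributes nothing to $c(J)$. Any other issue has dissent $\varepsilon\ge1/n$ and contributes at most $1-\varepsilon\le(n-1)\varepsilon$. So $c(J)\le(n-1)E\le(n-1)\,\opt(P)$.
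\end{proof}

\begin{example}
In Example~\ref{ex:causes} there are $19$ issues, and the average agent overrules $1.9$ majority judgments. Since $1.9\,H_{19}<7$, the set $J_{10}$ is not an output of \hd. By symmetry, $\hd(P)=\{J_1,\dots,J_9\}=\med(P)$.
\end{example}

The proof of \oas{} rests on two lemmas. The first shows that an issue on which all outcomes agree is kept apart from the rest of an unbeaten plan. For $\varphi\in\maj(P)$, let $L_\varphi=\{i\mid\varphi\in D_i\}$.

\begin{lemma}\label{lem:settled}
Let $\sigma$ be an unbeaten plan for $P$ and let $\varphi\in\maj(P)$.
\begin{enumerate}
\item[(a)] If every outcome of $\sigma$ contains $\varphi$, then $\varphi$ lies in no domain of $\sigma$.
\item[(b)] If no outcome of $\sigma$ contains $\varphi$, then $(\{\varphi\},L_\varphi)\in\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each set $D$ generated by $\sigma$ contains $D(J)$ for an outcome $J$. As $\varphi\notin D(J)$, the set $D\setminus\{\varphi\}$ is still a repair. If $\varphi$ were in the domain of a mandate, we could therefore remove it from that domain, deleting the mandate if the domain becomes empty, and still have a plan. By Observation~\ref{obs:level}, this plan would beat $\sigma$.

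(b) Each generated set contains $D(J)$ for an outcome $J$, and so contains $\varphi$. Since domains are disjoint, some $(B,L)\in\sigma$ has $\varphi\in B$ and $L\subseteq L_\varphi$. If $B\ne\{\varphi\}$, replace this mandate by $(\{\varphi\},L)$ and $(B\setminus\{\varphi\},L)$. If $B=\{\varphi\}$ and $L\ne L_\varphi$, replace it by $(\{\varphi\},L_\varphi)$. In both cases the generated sets are unchanged and the new mandates are strictly lower, so $\sigma$ would be beaten.
\end{proof}

The \emph{restriction} of a plan $\sigma$ to a sub-agenda $\C$ is
\[\rest{\sigma}{\C}=\{(B\cap\C,L)\mid(B,L)\in\sigma,\ B\cap\C\ne\emptyset\}.\]
It generates the sets $D\cap\C$ with $D$ generated by $\sigma$, so it is a plan for $\rest{P}{\C}$.

\begin{lemma}\label{lem:restrict}
Let $\sigma,\tau$ be plans for $P$, and let $\mu\in\tau\setminus\sigma$ have its domain inside a sub-agenda $\C$.
\begin{enumerate}
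\item[(a)] If $\mu$ is strictly higher than every mandate of $\sigma\setminus\tau$, then $\rest{\sigma}{\C}$ beats $\rest{\tau}{\C}$.
\item[(b)] If $\rest{\tau}{\C}$ equals or beats $\rest{\sigma}{\C}$, then some mandate of $\sigma\setminus\tau$ is strictly higher than $\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\mu\in\rest{\tau}{\C}$. We use two consequences of Observation~\ref{obs:level}.
\begin{enumerate}
\item[(i)] Each mandate of $\rest{\sigma}{\C}\setminus\rest{\tau}{\C}$ is the restriction of a mandate of $\sigma\setminus\tau$, which is at least as high.
\item[(ii)] If $\mu\in\rest{\sigma}{\C}$, then some mandate of $\sigma\setminus\tau$ is strictly higher than $\mu$. Indeed, $\mu$ is then the restriction of some $\nu\in\sigma$. Since $\mu\notin\sigma$, the domain of $\nu$ strictly contains that of $\mu$. So $\nu$ is strictly higher than $\mu$, and $\nu\notin\tau$ because the domains of $\tau$ are disjoint.
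\end{enumerate}
Under the hypothesis of (a), fact (ii) gives $\mu\in\rest{\tau}{\C}\setminus\rest{\sigma}{\C}$. By (i), $\mu$ is strictly higher than every mandate of $\rest{\sigma}{\C}\setminus\rest{\tau}{\C}$, as required.

For (b), fact (ii) lets us assume that $\mu\notin\rest{\sigma}{\C}$. Then the two restrictions differ, so $\rest{\tau}{\C}$ beats $\rest{\sigma}{\C}$. Hence some mandate of $\rest{\sigma}{\C}\setminus\rest{\tau}{\C}$ is strictly higher than $\mu$, and (i) gives the result.
\end{proof}

\begin{proposition}\label{prop:oas}
The rule \hd{} satisfies \oas.
\end{proposition}

\begin{proof}
Let $\{\A_1,\A_2\}$ be an IOD of $\A$, with overlap $\Ov=\A_1\cap\A_2$. Suppose that each member of $\hd(P_1)$ agrees with each member of $\hd(P_2)$ on $\Ov$. Then all these judgment sets have the same restriction $I$ to $\Ov$. We show that the unbeaten plans for $P$ are the unions of unbeaten plans for $P_1$ and $P_2$, and that their outcomes combine in the same way.

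\medskip\noindent\textbf{Step 1.} \emph{Let $\tau_1,\tau_2$ be unbeaten plans for $P_1,P_2$. Then $\tau=\tau_1\cup\tau_2$ is a plan for $P$ with $\rest{\tau}{\A_k}=\tau_k$. Its outcomes are exactly the sets $J^1\cup J^2$ where $J^k$ is an outcome of $\tau_k$.}

By Lemma~\ref{lem:settled}, the mandates of $\tau_k$ whose domains meet $\Ov$ are exactly the mandates $(\{\varphi\},L_\varphi)$ with $\varphi\in(\maj(P)\cap\Ov)\setminus I$. These are the same for $k=1$ and $k=2$, and each contributes $\{\varphi\}$ whichever agent is chosen. So the domains of $\tau$ are disjoint and $\rest{\tau}{\A_k}=\tau_k$. Also, the sets generated by $\tau$ are the unions $D^1\cup D^2$ with $D^k$ generated by $\tau_k$, and $(D^1\cup D^2)\cap\A_k=D^k$.

Any outcomes $J^1$ of $\tau_1$ and $J^2$ of $\tau_2$ agree on $\Ov$. Hence
\begin{equation}\label{eq:union}
J^1\cup J^2\in\JJ_\A\qquad\text{and}\qquad D(J^1\cup J^2)=D(J^1)\cup D(J^2).
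\end{equation}
Choosing them with $D(J^k)\subseteq D^k$ shows that $D^1\cup D^2$ is a repair. So $\tau$ is a plan.

Let $J^1,J^2$ be arbitrary outcomes of $\tau_1,\tau_2$. If some $J'\in\JJ_\A$ had $D(J')\subsetneq D(J^1\cup J^2)$, then $D(J'\cap\A_k)\subsetneq D(J^k)$ for some $k$, contradicting $J^k\in\mc(P_k)$. So $J^1\cup J^2\in\mc(P)$, and by \eqref{eq:union} it is an outcome of $\tau$.

Conversely, let $J$ be an outcome of $\tau$, with $D(J)\subseteq D^1\cup D^2$. Choose $J^k\in\mc(P_k)$ with $D(J^k)\subseteq D(J\cap\A_k)\subseteq D^k$. Then $J^k$ is an outcome of $\tau_k$. By \eqref{eq:union} we have $D(J^1\cup J^2)\subseteq D(J)$, and equality holds because $J\in\mc(P)$. Intersecting with $\A_k$ gives $D(J\cap\A_k)=D(J^k)$. So $J\cap\A_k$ also belongs to $\mc(P_k)$ and is an outcome of $\tau_k$.

\medskip\noindent\textbf{Step 2.} \emph{The plan $\tau$ of Step 1 is unbeaten.}

Suppose that $\sigma$ beats $\tau$, as witnessed by $\mu\in\tau\setminus\sigma$. Then $\mu\in\tau_k$ for some $k$. By Lemma~\ref{lem:restrict}(a), $\rest{\sigma}{\A_k}$ beats $\tau_k$, a contradiction.

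\medskip\noindent\textbf{Step 3.} \emph{Every unbeaten plan $\sigma$ for $P$ arises as in Step 1.}

For $k=1,2$, choose an unbeaten plan $\tau_k$ for $P_k$ that equals or beats $\rest{\sigma}{\A_k}$, and let $\tau=\tau_1\cup\tau_2$. By Lemma~\ref{lem:restrict}(b), each mandate of $\tau\setminus\sigma$ is strictly lower than some mandate of $\sigma\setminus\tau$. If $\sigma\ne\tau$, it follows that $\sigma\setminus\tau$ is non-empty, and a highest member of it witnesses that $\tau$ beats $\sigma$. Hence $\sigma=\tau$.

\medskip
The three steps give $\hd(P)=\{J^1\cup J^2\mid J^1\in\hd(P_1),\ J^2\in\hd(P_2)\}$.
\end{proof}

\section{Arbitrary Rules}\label{sec:lower}

An irresolute rule can make the hypothesis of \oas{} fail by returning judgment sets that disagree on the overlap. So we must choose the overlap after seeing the outputs.

We offer the rule several mutually exclusive options, described by groups of issues of increasing size. Consider the largest option that it returns. All outputs reject the still larger options, so we may join many agendas along the issues describing those. This multiplies the cost of the returned option, while the larger options are not multiplied. The rule need not treat isomorphic agendas alike, so we arrange many copies in a tree and find enough on which it behaves in the same way.

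\begin{lemma}\label{lem:tree}
Let $2\le\ell\le n$, and let $a_1,\dots,a_\ell\ge2$ and $K_1,\dots,K_\ell\ge1$ be integers. Put
\[p=\frac{\lceil n/\ell\rceil}{n},\qquad m_j=K_j\sum_{i\le j}a_i+\sum_{i>j}a_i,\qquad b=\max\{a_\ell,\,K_\ell a_1\}.\]
If $m\ge m_j$ for all $j$, then every rule $R$ satisfying \oas{} has
\begin{equation}\label{eq:tree}
\rho_R(n,m)\ge\min_{1\le j\le\ell}\frac{(1-p)K_j(a_j-1)}{p\,m_j+b}.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{The formulas.} Take a rooted tree whose root has height $\ell+1$, and in which each node of height $j+1$ has $K_j$ children of height $j$. The leaves have height $1$. A \emph{branch} is a path from a child of the root down to a leaf. The root carries no atoms or formulas. Each other node $v$, of height $j$, has its own atoms $y_{v,1},\dots,y_{v,a_j}$. It has a further atom $x_v$ if $j\ge2$; for a leaf, $x_v$ stands for $\top$. Let
\[\chi_v=x_v\wedge\bigwedge_{w}\neg x_w,\qquad
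\psi_{v,s}=\chi_v\wedge\Bigl(\neg y_{v,s}\vee\bigvee_{t\ne s}y_{v,t}\Bigr)\quad(1\le s\le a_j),\]
where $w$ ranges over the proper ancestors of $v$ other than the root. We call the $\psi_{v,s}$ the \emph{positive formulas} of $v$.

Each valuation makes $\chi_v$ true for exactly one node $v$ of each branch. If $\chi_v$ is false, so are all positive formulas of $v$. If $\chi_v$ is true, at most one of them is false. Say that a judgment set over an agenda containing all positive formulas of $v$ \emph{selects} $v$ if it accepts at least one of them. It then accepts at least $a_j-1$ of them. Since $a_j\ge2$, a model of the judgment set satisfies $\chi_v$ if and only if the set selects $v$.

\medskip\noindent\textbf{The profile.} Divide the agents into $\ell$ non-empty classes, each of size at most $\lceil n/\ell\rceil$. The agents of class $i$ judge according to the valuation in which the atoms $x_v$ with $v$ of height $i$ are true and all other atoms are false. They accept exactly the positive formulas of the nodes of height $i$. So each positive formula is accepted by a fraction at most $p$ of the agents. All profiles below are restrictions of this one.

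\medskip\noindent\textbf{Choosing the overlap.} For a leaf $z$, let $\A_z$ consist of the positive formulas on the branch ending in $z$ and their negations. Each judgment set over $\A_z$ selects exactly one node. Label $z$ with the greatest height of a node selected by an output of $R$ on $\A_z$.

Let $u$ be a node of least height with the property that all labels in its subtree are smaller than its height. The root has this property and no leaf does, so $u$ has height $j+1$ for some $1\le j\le\ell$. All labels below $u$ are at most $j$. By minimality, the subtree of each child of $u$ contains a leaf with label exactly $j$. Pick one such leaf for each child, and call them $z_1,\dots,z_{K_j}$.

Let $\Ov$ be the sub-agenda contributed by $u$ and its ancestors; it is empty if $u$ is the root. Every output on every $\A_{z_t}$ rejects all positive formulas in $\Ov$. Some output on $\A_{z_t}$ selects the child of $u$ on that branch.

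\medskip\noindent\textbf{Joining the agendas.} Put $\C_t=\A_{z_1}\cup\dots\cup\A_{z_t}$. For $t<K_j$ we have $\C_t\cap\A_{z_{t+1}}=\Ov$, and we claim that $\{\C_t,\A_{z_{t+1}}\}$ is an IOD of $\C_{t+1}$.

Take judgment sets $J$ over $\C_t$ and $J'$ over $\A_{z_{t+1}}$ that agree on $\Ov$, with models $\omega$ and $\omega'$. Let $\eta$ be the conjunction of $\neg x_w$ over the nodes $w$ contributing to $\Ov$. Each of the two models satisfies $\eta$ exactly when its judgment set selects none of these nodes. So $\omega$ and $\omega'$ give $\eta$ the same value. The formulas of $\A_{z_{t+1}}\setminus\Ov$ depend only on $\eta$ and on the atoms of the nodes strictly below $u$ on the branch of $z_{t+1}$. These atoms do not occur in $\C_t$. Copying their values from $\omega'$ into $\omega$ therefore gives a model of $J\cup J'$, which proves the claim.

By \oas{} and induction on $t$, the outputs on $\C_t$ are exactly the unions of outputs on $\A_{z_1},\dots,\A_{z_t}$. The hypothesis of \oas{} holds at each step, because all these unions reject every positive formula in $\Ov$.

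\medskip\noindent\textbf{The costs.} The agenda $\C_{K_j}$ has $m_j$ issues, and one of its outputs $J$ selects every child of $u$. So $J$ accepts at least $K_j(a_j-1)$ positive formulas, and $c(J)\ge(1-p)K_j(a_j-1)$.

On the other hand, some judgment set over $\C_{K_j}$ accepts at most $b$ positive formulas. If $j<\ell$, an agent of class $\ell$ accepts $a_\ell$ of them. If $j=\ell$, an agent of class $1$ accepts $K_\ell a_1$ of them. An accepted positive formula contributes at most $1$ to the cost, and a rejected one at most $p$. Hence the optimum is at most $p\,m_j+b$.
\end{proof}

Unlike Proposition~\ref{prop:resolute}, this construction has no logically equivalent issues. Each $\psi_{v,s}$ depends on the atom $y_{v,s}$, which occurs at no other node, and two positive formulas of the same node can take equal values as well as different values.

\begin{proposition}\label{prop:lower}
There are absolute constants $C,\gamma>0$ such that every rule $R$ satisfying \oas{} has the following properties.
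\begin{enumerate}
\item[(a)] $\rho_R(n,m)\ge\ln m-4\ln\ln m-C$ whenever $m\ge3$ and $n\ge(\ln m)^3$.
\item[(b)] $\sup_m\rho_R(n,m)\ge n-1$ for every $n\ge2$.
\item[(c)] $\rho_R(n,m)\ge\gamma\min\{n,\ln m\}$ for all $n,m\ge2$.
\end{enumerate}
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:tree} three times. The ratio is always at least $1$, so in (a) and (c) we may assume that $m$ exceeds an absolute constant.

(a) Put $\kappa=\ln m$, $q=1+1/\kappa$ and $N=m/(2\kappa+6)$. Let $a_j=\lceil\kappa q^{j-1}\rceil$, let $\ell$ be the greatest index with $a_\ell\le N/\kappa^2$, and let $K_j=\lfloor N/a_j\rfloor$. From $a_{\ell+1}>N/\kappa^2$ and $\ln q\le1/\kappa$ we get
\begin{equation}\label{eq:ell}
\ell/\kappa\ge\ell\ln q\ge\ln m-4\ln\kappa-O(1).
\end{equation}
From $q^{\ell-1}\le m$ we get $\ell=O(\kappa^2)$. So for large $m$ we have $2\le\kappa\le\ell\le\kappa^3\le n$, and
\[p\le\frac1\ell+\frac1n\le\frac{1+O(1/\kappa)}{\ell}.\]
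Since $a_i\le\kappa q^{i}$, summing a geometric series gives $\sum_{i\le j}a_i\le q(\kappa+1)\,\kappa q^{j-1}\le(\kappa+3)a_j$. Hence
\[m_j\le(\kappa+3)(N+a_\ell)\le(\kappa+3)(1+\kappa^{-2})N\le m.\]
Next, $2a_\ell\ge a_{\ell+1}>N/\kappa^2$ gives $K_\ell\le2\kappa^2$. So $K_\ell a_1=O(\kappa^3)$, and $b\le N/\kappa^2$ for large $m$. Finally, $K_j(a_j-1)\ge(N-a_\ell)(1-1/\kappa)$.

The numerator in \eqref{eq:tree} is therefore at least $N(1-O(1/\kappa))$. Using $\ell=O(\kappa^2)$, the denominator is at most $(N\kappa/\ell)(1+O(1/\kappa))$. Their quotient is at least $(\ell/\kappa)(1-O(1/\kappa))\ge\ell/\kappa-O(1)$, and \eqref{eq:ell} gives the claim.

(b) Take $\ell=n$, $a_j=t^j$ and $K_j=t^{n+1-j}$ for an integer $t\ge2$. Then $p=1/n$ and $b=t^n$. As $t\to\infty$, both $m_j$ and $K_j(a_j-1)$ are $(1+o(1))\,t^{n+1}$ for every $j$. So the right side of \eqref{eq:tree} tends to $(1-p)/p=n-1$.

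(c) Assume $m\ge64$. Take $\ell=\min\{n,\lfloor\frac12\log_2m\rfloor-1\}\ge2$, $N=4^\ell$, $a_j=2^j$ and $K_j=N/2^j$. Then $m_j\le3N\le m$, $b=2^{\ell+1}\le N/\ell$ and $p\le\min\{2/\ell,2/3\}$. The numerator in \eqref{eq:tree} is at least $N/6$ and the denominator is at most $7N/\ell$. So $\rho_R(n,m)\ge\ell/42$.
\end{proof}

Together, Propositions~\ref{prop:upper}, \ref{prop:oas} and~\ref{prop:lower} determine the price of \oas.

\begin{corollary}\label{cor:price}
Let $R$ range over all rules satisfying \oas. For $m\ge3$,
\[\ln m-4\ln\ln m-O(1)\ \le\ \inf_R\rho_R(m)\ \le\ 1+H_m.\]
For $n,m\ge2$ we have $\inf_R\rho_R(n,m)=\Theta(\min\{n,\ln m\})$, and for each $n\ge2$ we have $\inf_R\sup_m\rho_R(n,m)=n-1$. The rule \hd{} meets all three upper bounds.
\end{corollary}

\section{Discussion}\label{sec:discussion}

The two properties of Lang, Slavkovik and Vesic have very different prices. With $m$ issues and any number of agents, agenda separability costs nothing. Its overlapping version costs a factor asymptotic to $\ln m$, and a factor linear in $m$ if the rule must be resolute. In particular, \hd{} keeps its guarantee under any way of breaking its ties, but by Proposition~\ref{prop:resolute} the resulting resolute rule cannot satisfy \oas.

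The results also show that the quantifier in the definition of \oas{} matters. The property applies only when \emph{all} outputs on the two parts agree on the overlap. Pairwise gluing asks that any two outputs that agree can be combined, and by Propositions~\ref{prop:resolute} and~\ref{prop:ra} its price is exactly $f(m)$, even for irresolute rules.

Our lower bounds need a rule to handle many different agendas. They say nothing about a rule that is used only on a special family, such as the preference agendas. It would be interesting to know which natural families closed under sub-agendas allow a constant ratio together with \oas.

Two further questions remain. The first is whether a term of order $\ln\ln m$ really occurs in the optimal ratio of Corollary~\ref{cor:price}. The second is computational. The definition of \hd{} ranges over exponentially many plans, and we have not determined the complexity of computing its outputs.

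\end{document}
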